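# Pure Stable Outcomes of Reinforcement Learning: A Short Proof of the Bendor–Mookherjee–Ray Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bendor, Mookherjee and Ray (2001) study two players who learn to play a finite game through aspiration-based reinforcement, with contracting updates, inertia and rare trembles. Their main theorem is that a pure stable outcome is individually rational, and is either efficient or a protected Nash equilibrium, while efficient, strictly individually rational pairs and protected strict equilibria are always stable. We give a short proof under the same assumptions. It rests on one inequality: a fixed power of the probability of a mutually satisfactory action pair is a submartingale. This identifies the long-run distributions that matter without a convergence theorem for play. The same inequality shows that the payoffs of pure stable outcomes are exactly the pure steady state aspirations, and that each attracts an open set of initial aspirations.

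## 1 Introduction

A player who learns by reinforcement needs to know very little about the game. She compares her payoff with an aspiration, leans towards actions that meet it, and looks elsewhere when it is missed. The analyst has a harder time. Two such players generate a Markov process on a continuum of states, typically with several long-run distributions, and one must decide which of these withstand small perturbations.

Bendor, Mookherjee and Ray (2001), henceforth BMR, answer this question in terms of the payoff matrix. Up to the distinction between weak and strict inequalities, an action pair is stable when it is efficient and individually rational, or when it is a Nash equilibrium in which neither player can hurt the other. Their proof passes through an almost sure convergence theorem for play, which requires bounds on choice probabilities that are uniform over states. To connect stability with the dynamics of aspirations, they also use the ergodicity of the perturbed process and a limit theorem of Karandikar, Mookherjee, Ray and Vega-Redondo (1998).

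Our purpose is to show that these steps can be dropped. Suppose that an action pair satisfies both players and currently has probability $p$. If it is played, its probability rises to at least $p^{1-\epsilon}$, where $\epsilon$ measures inertia. So the expected value of $p^{2/\epsilon}$ at the next date is at least

$$p\cdot\left(p^{1-\epsilon}\right)^{2/\epsilon}=p^{2/\epsilon-1}.$$

This exceeds the current value unless $p$ is 0 or 1. But no bounded quantity can rise on average under an invariant distribution, so under such a distribution $p$ *is* 0 or 1. Stability then becomes a question about a finite graph whose arrows can be read off the payoff matrix. The same reasoning, applied to the process with trembles, shows which outcomes survive as trembles vanish.

No result of BMR is assumed. Besides textbook probability, we use one classical theorem on randomly iterated contractions. It serves only to supply a long-run distribution for a permanently disappointed player facing a fixed action.

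Sections 2 and 3 recall the model. Section 4 states the characterization and explains its proof, and Section 5 treats the convergence of aspirations. Section 6 discusses earlier work, and Section 7 concludes. Complete proofs are in the Appendix.

## 2 Behavior within a Round

The model and terminology are those of BMR. Players A and B have finite action sets $\mathcal A$ and $\mathcal B$, and payoff functions $f$ and $g$. Write $h=(f,g)$, extended to mixed actions by taking expectations. Time is divided into *rounds*. In each round the game is played at dates $t=0,1,\ldots$ with fixed aspirations $H=(F,G)$. A player is *satisfied* if her payoff is at least her aspiration, and *disappointed* otherwise.

The *state* is a pair $\gamma=(\alpha,\beta)\in\Delta(\mathcal A)\times\Delta(\mathcal B)$, from which the two actions are drawn independently. We identify an action pair $c=(a,b)$ with the pure state $(\delta_a,\delta_b)$, and also with the point mass on that state. The assumptions below are stated for A and apply equally to B.

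### 2.1 Reinforcement and Inertia

After playing $a$ and receiving the payoff $f$, player A moves to

$$L^A(\alpha,a,f,F)=\epsilon\,\delta_a+(1-\epsilon)\,\tilde\alpha,\qquad \tilde\alpha=R^A(\alpha,a,f,F),\tag{1}$$

where $\epsilon\in(0,1)$. The rule $R^A$ is continuous, preserves totally mixed states, and has three further properties.

**(PR)** If $f\ge F$, then $\tilde\alpha(a)\ge\alpha(a)$.

**(NR)** If $f<F$, then $\tilde\alpha(a')>0$ for every $a'\ne a$.

**(SDD)** The maps $\alpha\mapsto R^A(\alpha,a,f,F)$ are contractions with a common modulus $r<1$.

Let $\mathcal P$ be the transition kernel of this *unperturbed process*. For a function $V$ of the state, $\mathcal PV(\gamma)$ is the expected value of $V$ one play after $\gamma$.

### 2.2 Trembles

In the perturbed process $\mathcal P_\eta$, each player independently *trembles* with probability $\eta$ at each date. Her new state is then drawn from a density on her simplex that depends continuously on her old state. Thus

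$$\mathcal P_\eta=(1-\eta)^2\,\mathcal P+2\eta(1-\eta)\,\mathcal Q+\eta^2\mathcal Q_2,\tag{2}$$

where under $\mathcal Q$ one player, chosen by a fair coin, trembles while the other follows (1), and under $\mathcal Q_2$ both tremble. All these kernels preserve continuity of functions (for the trembles, by Scheffé's lemma). Since the state space is compact, each has an invariant probability measure.

### 2.3 Long-Run Distributions

A *long-run distribution* is an invariant probability measure $\mu$ of $\mathcal P$ such that $\mathcal P^t(\gamma,\cdot)\to\mu$ weakly for every $\gamma$ in its support. Its *payoff* is $\int h\,d\mu$.

A *limit measure* $\mu^*$ is a weak limit of invariant probability measures $\mu_\eta$ of $\mathcal P_\eta$, along some sequence $\eta\downarrow0$. Limit measures exist by compactness. A long-run distribution $\mu$ is *robust* if it has positive weight in some limit measure, that is, if $\mu^*\ge\lambda\mu$ for some $\lambda>0$. Let $\mathcal D(H)$ be the set of robust distributions.[^1]

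[^1]: BMR write $\mu^*$ as a convex combination of long-run distributions and keep those with positive coefficients. The definitions agree because distinct long-run distributions have disjoint supports. BMR also prove that $\mu_\eta$ is unique, which we do not need.

## 3 Aspirations, Steady States and Stability

In round $T$, a member $\mu$ of $\mathcal D(H_T)$ is selected with probability $\rho(\mu,H_T)>0$. If $\Pi_T$ is its payoff, aspirations become

$$H_{T+1}=\tau H_T+(1-\tau)\Pi_T,\qquad 0<\tau<1.\tag{3}$$

We call $H$ a *pure steady state aspiration* if all members of $\mathcal D(H)$ have payoff $H$ and at least one of them is an action pair.

The corresponding notion for behavior refers to single trembles. Fix aspirations. For long-run distributions $\mu$ and $\mu'$, write $\mu\to\mu'$ if, from some state in the support of $\mu$, one tremble by one player followed by the unperturbed process makes the empirical distribution of states converge weakly to $\mu'$ with positive probability.

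A nonempty set of long-run distributions is *SP-closed* if no arrow leaves it and each member receives an arrow from some member. A minimal such set is *SP-ergodic*. An action pair $c$ is a *pure stable outcome* (pso) if, at aspirations $h(c)$, it belongs to an SP-ergodic set all of whose members have payoff $h(c)$.

## 4 The Characterization

A pair $c=(a,b)$ is *individually rational* (IR) if it gives each player at least her pure strategy maxmin payoff, and *strictly IR* if it gives each more. It is *efficient* if $h(c')\ge h(c)$ implies $h(c')=h(c)$ for every action pair $c'$. It is *protected* if

$$f(a,b')\ge f(c)\quad\text{and}\quad g(a',b)\ge g(c)\qquad\text{for all }a',b'.$$

A *protected Nash equilibrium* is a protected pair that is a Nash equilibrium, and at which a deviation that leaves the deviator's payoff unchanged leaves the opponent's unchanged too.

The main theorem of BMR consists of their Propositions 10 and 11, which we state together.

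**PROPOSITION 1** *Consider any finite two-player game, under the assumptions of Section 2.*

*(a) Every pso is IR, and is either efficient or a protected Nash equilibrium.*

*(b) Every protected strict Nash equilibrium is a pso. So is every pair that is efficient and strictly IR.*

Here is the idea. Given aspirations, let $M$ be the set of *mutually satisfactory* pairs, those with $h(c)\ge H$. An action is *uniformly satisfactory* (US) if it satisfies its player whatever the opponent does. So $c$ is protected exactly when both its actions are US at aspirations $h(c)$. A US action that belongs to no pair in $M$ always disappoints the opponent, and is called *USU*.

If a USU action exists, one tremble can lead its player to adopt it for good, and no pair with payoff $H$ is stable. If none exists and $M$ is nonempty, the inequality of the Introduction shows that the long-run distributions are just the pairs in $M$. The arrows between such pairs follow a simple rule:

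$$c\to c'\iff c'\text{ shares an action with }c\text{, or some action in }c\text{ is not US}.\tag{4}$$

(Two pairs share an action if they agree in at least one coordinate.) The reason is that a trembling player can try anything, but can dislodge her opponent only by disappointing him.

For an illustration, take the Prisoners' Dilemma.

| | C | D |
|---|---|---|
| **C** | (2,2) | (0,3) |
| **D** | (3,0) | (1,1) |

At aspirations $(2,2)$ no action is US and $M=\{(C,C)\}$, so cooperation is a pso. At aspirations $(1,1)$ the set $M$ also contains $(D,D)$, and $D$ is US. By (4) no arrow leads from $(D,D)$ to $(C,C)$, so defection is a pso as well.

## 5 Convergence of Aspirations

The next result contains Propositions 6(a) and 8 of BMR. It turns Proposition 1 into a statement about the steady states of (3). Fix $d>0$ smaller than every positive difference between two payoffs of the same player, and put

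$$I(c)=\big(f(c)-d,\ f(c)\big]\times\big(g(c)-d,\ g(c)\big].$$

**PROPOSITION 2** *Maintain the assumptions of Sections 2 and 3.*

*(a) If $c$ is a pso and $H_0\in I(c)$, then the distribution selected in every round is an action pair with payoff $h(c)$, and $H_T\to h(c)$.*

*(b) $H$ is a pure steady state aspiration if and only if $H=h(c)$ for some pso $c$.*

The case that needs an argument in (a) is an inefficient pso, since better pairs are then long-run distributions too. We exhibit a submartingale that a single tremble raises at those pairs and leaves unchanged at the stable ones. Its mean cannot rise, so the better pairs receive no weight in the limit.

BMR also consider *intermediate* aspirations: those that strictly exceed both maxmin payoffs and for which $M$ is nonempty. Their Proposition 7 follows from the same lemmas, but with an added hypothesis on $\rho$.

**PROPOSITION 3** *Suppose in addition that the selection probabilities $\rho(\mu,H)$, for $\mu\in\mathcal D(H)$, are bounded away from zero. If $H_0$ is intermediate, then almost surely $H_T$ converges to a pure steady state aspiration, and a pso is selected in all but finitely many rounds.*

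Some hypothesis of this kind is necessary. Take the $2\times2$ game with payoffs $(1,1)$ and $(2,2)$ on the diagonal and zeros elsewhere. At $H=(F,F)$ with $0<F<1$, both diagonal pairs are robust, by the first step in the proof of Proposition 3. Let the better one be selected with probability $1-F$. From $H_0=(\frac12,\frac12)$, the worse one is then selected in every round with probability $\prod_{T\ge0}(1-\tau^T/2)>0$. Yet it is neither efficient nor protected, so it is not a pso. Propositions 1 and 2 need no such hypothesis.

## 6 Related Literature

The closest work is BMR itself, and we know of no other proof of their characterization. Several of their ideas are kept here. That satisfactory play continues forever with positive probability is their Lemma 1; see also Börgers and Sarin (1997). The short sequence of plays in our Lemma 2 is a reduced form of the one in their Lemma 4. The transitions summarized by (4), and the role of USU actions, appear in their proofs of Propositions 6, 10 and 11.

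The difference lies in how long-run distributions are identified. BMR bound the probability of suitable plays uniformly over states and deduce almost sure absorption, once for a single player and once for two (their Lemmas 2–4, the corollary to Lemma 4, and Proposition 2). We need only that a suitable play has positive probability, and then integrate one inequality. The theorem on contractions that we cite takes the place of their appeal to Norman (1972) for the whole two-player process.

Expanding the perturbed kernel in $\eta$, as in (2), is the idea behind Theorem 2 of Karandikar *et al* (1998). Chasparis, Arapostathis and Shamma (2013) and Chasparis (2017) develop it for other learning rules. Like BMR, these papers construct the infinite-horizon kernel of the unperturbed process, and show that limit measures are invariant for its composition with $\mathcal Q$. Applying the expansion directly to a submartingale makes that construction unnecessary here.

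Functions with $\mathcal PV\ge V$ are a classical means of bounding absorption probabilities in learning models; see Norman (1968) and Narendra and Thathachar (1989). Our contribution is to observe that one explicit function of this kind works for every rule BMR allow, and handles both the unperturbed process and the selection by trembles.

## 7 Concluding Comments

The proof separates the roles of the assumptions. Positive reinforcement and inertia yield the submartingale. Negative reinforcement and trembles enter by making a player totally mixed. Contraction matters only when one player can guarantee her own satisfaction while denying it to the other. This explains why the set of pure stable outcomes does not depend on the particular learning rule.

We have not revisited the other results of BMR, on sample paths within a round, symmetric games with a common aspiration, existence, or mixed stable distributions. The characterization does not require them.

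## Appendix: Proofs

Aspirations are fixed in each lemma. We use two immediate consequences of the assumptions throughout.

- A player who trembles is almost surely totally mixed afterwards. So is one who is disappointed, by (NR) and (1). Under $\mathcal P$ she stays totally mixed at all later dates.
- A satisfied player in a pure state keeps it unless she trembles, by (PR). So each pair in $M$ is absorbing under $\mathcal P$, and is a long-run distribution.

If $x$ is an action or an action pair, let $p_x(\gamma)$ be the probability that $x$ is played in state $\gamma$, and put

$$V_x=p_x^{2/\epsilon}.$$

**LEMMA 1** *Let $x$ be a US action or a pair in $M$.*

*(i) If $p_x(\gamma)>0$, then with positive probability the unperturbed process from $\gamma$ plays $x$ at every date, and $p_x\to1$.*

*(ii) $\mathcal PV_x\ge V_x$. Under any invariant measure of $\mathcal P$, $p_x\in\{0,1\}$ almost everywhere.*

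**Proof.** When an action of probability $q$ is played and satisfies its player, its new probability is at least $\epsilon+(1-\epsilon)q\ge q^{1-\epsilon}$, by (PR) and the weighted arithmetic–geometric mean inequality. So whenever $x$ is played, $p_x$ moves from $p$ to at least $p^{1-\epsilon}$. (For a pair, multiply the two players' inequalities.)

After $t$ consecutive plays of $x$ we therefore have $p_x\ge p^{(1-\epsilon)^t}$. If $p>0$, these bounds tend to 1, and their product over $t\ge0$ is $p^{1/\epsilon}>0$. This proves (i).

Counting only the event that $x$ is played,

$$\mathcal PV_x\ \ge\ p_x\cdot p_x^{(1-\epsilon)2/\epsilon}\ =\ p_x^{2/\epsilon-1}\ \ge\ V_x,$$

and the last inequality is strict when $0<p_x<1$. Since $\mathcal PV_x$ and $V_x$ have the same integral under an invariant measure, (ii) follows. ■

**LEMMA 2** *Suppose that $M$ is nonempty and no action is USU. Then every invariant measure of $\mathcal P$ is concentrated on $M$, and the long-run distributions are exactly the pairs in $M$.*

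**Proof.** We first show that from any state, at most two plays can lead to a state in which some pair in $M$ has positive probability. Take any $(a,b)$ of positive probability. If it is not in $M$, let it be played. One player, say B, is disappointed and becomes totally mixed, while $a$ keeps positive probability by inertia. If $a$ is US, it belongs to a pair in $M$, and that pair now has positive probability. If $a$ is not US, let it be played again, against an action that disappoints A. Then both players are totally mixed, and every pair has positive probability.

Put $V=\sum_{c\in M}V_c$. Lemma 1(ii) gives $V\le\mathcal PV\le\mathcal P^2V$, so the preceding paragraph shows that $\mathcal P^2V>0$ everywhere. Under an invariant measure, $V$ and $\mathcal P^2V$ have the same integral. Hence $V=\mathcal P^2V>0$ almost everywhere. At almost every state, then, $p_c>0$ for some $c\in M$. By Lemma 1(ii), $p_c=1$, so that state is $c$.

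Finally, a long-run distribution with an absorbing state in its support is the point mass on that state. ■

**LEMMA 3** *The rule (4) holds for all $c,c'\in M$.*

**Proof.** Let A tremble at $c=(a,b)$. Every pair $(a',b)$ then has positive probability, and by Lemma 1(i) the state can converge to any such pair in $M$. If $b$ is US, player B never moves, so no other pair can be reached. If $b$ is not US, A can disappoint B at the next play. Both are then totally mixed, and Lemma 1(i) applies to every pair in $M$. A tremble by B is symmetric. ■

The next lemma uses the following special case of theorems of Barnsley, Demko, Elton and Geronimo (1988) and Elton (1987).

> *Let $w_1,\ldots,w_n$ be contractions of a compact metric space $X$ into itself, and let $q_1,\ldots,q_n$ be strictly positive Lipschitz functions on $X$ with sum 1. The chain that moves from $y$ to $w_i(y)$ with probability $q_i(y)$ has a unique invariant probability measure $\nu$. From every starting point, its law at date $t$ converges weakly to $\nu$, and almost surely so does its empirical distribution.*

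**LEMMA 4** *Suppose that A has a USU action $a$. Then $\mathcal P$ has exactly one invariant probability measure $\mu_a$ concentrated on $\{p_a=1\}$. It is a long-run distribution, it gives B less than $G$, and $c\to\mu_a$ for every $c\in M$. The same holds with the players interchanged.*

**Proof.** On $\{p_a=1\}$ player A never moves, while B moves from $\beta$ to $w_b(\beta)=L^B(\beta,b,g(a,b),G)$ with probability $\beta(b)$. The maps $w_b$ are contractions by (SDD). After one step B stays in the compact set $X=\bigcup_bw_b(\Delta(\mathcal B))$, whose points are totally mixed because she is always disappointed. The quoted theorem gives $\nu$ on $X$. Holding A at $\delta_a$ and drawing $\beta$ from $\nu$ defines $\mu_a$, which has all the stated properties except possibly the last.

Now let A tremble at $c$. By Lemma 1(i), with positive probability he plays $a$ forever and $\alpha_t\to\delta_a$. A history $(a,b_0),\ldots,(a,b_n)$ has probability

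$$\prod_{t\le n}\alpha_t(a)\beta_t(b_t)\le\prod_{t\le n}\beta_t(b_t),$$

and the right side is its probability in the chain just described. So, on the event that $a$ is played forever, the null sets of that chain remain null. On this event the empirical distribution therefore converges almost surely to $\mu_a$. ■

**Proof of Proposition 1.** Let $c=(a,b)$, and fix aspirations $(F,G)=h(c)$, so that $c\in M$.

(a) Let $c$ be a pso. Every arrow from $c$ leads to a distribution with payoff $h(c)$. By Lemma 4, no action is USU.

Suppose that $c$ is inefficient. A pair that dominates it lies in $M$ and receives no arrow from $c$. By (4), both $a$ and $b$ are US, so $c$ is protected. If $f(a',b)\ge F$, then $(a',b)\in M$ and $c\to(a',b)$, so $h(a',b)=h(c)$. The same holds for deviations by B. Thus $c$ is a protected Nash equilibrium, and like every Nash equilibrium it is IR.

Suppose that $c$ is efficient but not IR, say for A. His maxmin action always gives him more than $F$. By efficiency it always gives B less than $G$. It is therefore USU, a contradiction.

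(b) Let $c$ be a protected strict Nash equilibrium. Any US action forms a pair in $M$ with the opponent's action in $c$, so none is USU and Lemma 2 applies. By strictness, no other pair in $M$ shares an action with $c$. By (4), $\{c\}$ is SP-ergodic.

Let $c$ be efficient and strictly IR. No action is US, so Lemma 2 applies, and (4) gives an arrow from every pair in $M$ to every pair in $M$. Hence $M$ is SP-ergodic. By efficiency all its members have payoff $h(c)$. ■

This completes the characterization. The results of Section 5 need one more lemma.

**LEMMA 5** *Every limit measure $\mu^*$ is invariant for $\mathcal P$. Moreover:*

*(i) If $V\ge0$ is continuous and $\mathcal PV\ge V$, then $\int\mathcal QV\,d\mu^*\le\int V\,d\mu^*$.*

*(ii) If $c,c'\in M$, $\mu^*(c)>0$ and $c\to c'$, then $\mu^*(c')>0$.*

**Proof.** For continuous $\phi$, (2) gives $|\int(\mathcal P\phi-\phi)\,d\mu_\eta|\le4\eta\max|\phi|$, and invariance follows in the limit.

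For $V$ as in (i), the invariance of $\mu_\eta$ and (2) give

$$\int V\,d\mu_\eta\ \ge\ (1-\eta)^2\int V\,d\mu_\eta+2\eta(1-\eta)\int\mathcal QV\,d\mu_\eta.$$

So $(2-\eta)\int V\,d\mu_\eta\ge2(1-\eta)\int\mathcal QV\,d\mu_\eta$, and (i) follows in the limit.

For (ii), the proof of Lemma 3 shows that one tremble at $c$ and at most one further play can give $c'$ positive probability. Hence $\mathcal Q\mathcal PV_{c'}(c)>0$. Using Lemma 1(ii), invariance, and (i) for the function $\mathcal PV_{c'}$, we obtain

$$\mu^*(c')=\int V_{c'}\,d\mu^*=\int\mathcal PV_{c'}\,d\mu^*\ \ge\ \mu^*(c)\,\mathcal Q\mathcal PV_{c'}(c)>0.\qquad■$$

**Proof of Proposition 2.** (a) Let $S$ be the SP-ergodic set containing $c$ at aspirations $h(c)$. By Lemma 4 no action is USU there, so $S\subseteq M$ by Lemma 2. Each member of $S$ is a pso with payoff $h(c)$.

Take $H\in I(c)$. By the choice of $d$, the set $M$ and the US actions are the same at $H$ as at $h(c)$. So every limit measure $\mu^*$ at $H$ is concentrated on $M$, by Lemmas 2 and 5. We claim that it is concentrated on pairs with payoff $h(c)$. If $c$ is efficient, every pair in $M$ has that payoff.

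If $c$ is inefficient, all members of $S$ are protected by Proposition 1(a), so their actions are US. Let $W$ be the maximum of $V_x$ over these actions $x$. Lemma 1(ii) gives $\mathcal PW\ge W$. On $S$ we have $\mathcal QW=W=1$, because the player who does not tremble keeps her pure state. A pair in $M\setminus S$ shares no action with any member of $S$, by (4) at aspirations $h(c)$. At such a pair $W=0$, while $\mathcal QW>0$ because the trembler becomes totally mixed. Lemma 5(i) now forces $\mu^*(M\setminus S)=0$, which proves the claim.

Thus for every $H\in I(c)$, the set $\mathcal D(H)$ is nonempty and consists of pairs with payoff $h(c)$. By (3) and induction, $H_T$ stays in $I(c)$ and $H_T-h(c)=\tau^T(H_0-h(c))$.

(b) The "if" part is the case $H=h(c)$ of the conclusion just reached. Conversely, let $H$ be a pure steady state aspiration. Some pair has payoff $H$, so $M$ is nonempty. Let $\mu^*$ be a limit measure.

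Suppose that an action $a$ is USU. Since $\mathcal QV_a>0$ everywhere, Lemmas 1(ii) and 5(i) give $\mu^*\{p_a=1\}=\int V_a\,d\mu^*>0$. The restriction of an invariant probability measure to an absorbing set is invariant. So the restriction of $\mu^*$ to $\{p_a=1\}$ is a positive multiple of $\mu_a$, by Lemma 4. Then $\mu_a$ is robust although its payoff is not $H$, a contradiction.

Hence Lemma 2 applies. The support of $\mu^*$ is a subset of $M$ whose members are robust, and so have payoff $H$. No arrow leaves it, by Lemma 5(ii), and each member has an arrow to itself. It therefore contains an SP-ergodic set, any member of which is a pso with payoff $H$. ■

**Proof of Proposition 3.** At intermediate aspirations no action is US. Lemma 2, (4) and Lemma 5 then give $\mathcal D(H)=M$. So if $H_T$ is intermediate, then $H_T\le H_{T+1}\le\Pi_T$, and $H_{T+1}$ is intermediate too.

The bounded monotone sequence $H_T$ has a limit $H_\infty$. By (3), $\Pi_T\to H_\infty$. As $\Pi_T$ takes finitely many values, it equals $H_\infty$ for all large $T$.

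By the bound on $\rho$ and the conditional Borel–Cantelli lemma, almost surely every pair that is mutually satisfactory in all rounds is selected infinitely often. This applies to any $c'$ with $h(c')\ge H_\infty$, and shows that $h(c')=H_\infty$. The pairs selected in late rounds are therefore efficient. They are strictly IR because $H_\infty\ge H_0$. Propositions 1(b) and 2(b) complete the proof. ■
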